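# Regular Markov Jump Random C.D.F.'s under Right Censoring: A Logarithmic Speed Limit for Their Posterior Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of a pure-jump Markov random c.d.f., given right censored data on a bounded interval from an absolutely continuous distribution. The jump intensity is assumed to be *regular*: smooth in the state and continuous in time, with bounds that are uniform in the jump size. If such a prior is consistent, we prove that its posterior is asymptotically normal, with the efficient variance, around a deterministic shift of the Nelson-Aalen estimator. For regular priors of finite intensity, the best relative accuracy for the cumulative hazard, uniformly in the length of the study, is $1/\log n$, with sharp constant 1. A polynomial rate forces the same order of small jumps as in the Dirichlet process, and for infinitely smooth intensities we find the exact exponent. Two examples show that the logarithmic limit fails if either regularity or censoring is removed.

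*Keywords:* Markov jump process; right censoring; posterior contraction rate; Bernstein-von Mises theorem; Bayesian nonparametric statistics.

## 1 Introduction

The classical priors of Bayesian survival analysis are the neutral to the right processes of (Doksum, 1974), for which $Y=-\log(1-F)$ has independent increments. In (Balan, 2004) it was proposed to let the jump intensity depend on the current state. The resulting Markov jump random c.d.f.'s have bounded intensity and form a conjugate class. Their main attraction is that the estimated probability of surviving time $t$ responds to the values of the observations larger than $t$. This raises the question of how accurate their posteriors are on survival data, and whether the added sensitivity helps.

The closest earlier work concerns independent increments. Sufficient conditions for consistency were given in (Kim, Lee, 2001), with a characterization inside a family of extended beta processes. In (Kim, Lee, 2004) the Bernstein-von Mises theorem was proved when the Lévy density is $c(t)u^{-1}(1+O(u^\alpha))$ with $\alpha>1/2$. That article also gives examples with each rate $n^{-\alpha}$, $\alpha\le1/2$, and leaves necessity open. Histogram priors on the hazard are treated in (Castillo, van der Pas, 2021). None of these results covers state-dependent jumps.

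We obtain the following results for the regular priors defined in Section 2.

First, every consistent prior satisfies a Bernstein-von Mises theorem up to a deterministic shift. The shift solves a forward-backward system, whose backward equation carries the influence of the later observations.

Second, the posterior errors, summed over all sample sizes, control the intensity of the small jumps. It follows that no regular Markov jump prior guarantees a relative error $c/\log n$ with $c<1$. One compound Poisson prior achieves every $c>1$, so smooth state dependence does not even improve the constant.

Third, for infinitely smooth intensities, the polynomial contraction exponent is determined by how close the small jumps are to those of a Dirichlet process.

Two features of the method are borrowed. The separation of the jumps at observed deaths from all other jumps follows (Kim, Lee, 2004). Exponential tilting along a solution of Hamilton's equations is a standard device of large deviation theory (Freidlin, Wentzell, 1998).

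Section 2 introduces the priors and Section 3 represents their posteriors. Section 4 proves asymptotic normality. The speed limit is in Section 5, the polynomial rates are in Section 6, and the two examples are in Section 7. The appendix proves a necessary condition for consistency.

## 2 Regular Markov C.D.F.'s

Let $F=1-e^{-Y}$, where $Y$ is a strong Markov process on $[0,\infty]$ with $Y_0=0$, which can also be started from any time and state. We assume that $Y$ is the sum of its jumps, and that jumps of size $du$ occur at rate $\Pi_t(Y_{t-};du)$, $u\in(0,\infty]$. If the total intensity $\Pi_t(y;(0,\infty])$ is bounded, we call $F$ a *Markov jump random c.d.f.*, as in (Balan, 2004).

Fix $\tau>0$ and put
$$M_t(y,u)=\int_{(0,u]}(1-e^{-v})\,\Pi_t(y;dv).$$
We call $F$ *regular* if $0<M<\infty$ and the following conditions hold for $s,t\in[0,\tau]$, $y\ge0$ and $u\in(0,\infty]$. Here $K$ is a constant and $\omega$ is a finite non-decreasing function with $\omega(0+)=0$.

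(R1) $M$ is of class $C^3$ in $y$, and $|\partial_y^jM|\le KM$ for $j=1,2,3$.

(R2) $M_t(y,u)\le KM_0(0,u)$ and $|\log M_t(y,u)-\log M_s(y,u)|\le\omega(|t-s|)$.

No smoothness or regular variation in $u$ is required. The conditions do exclude intensities that behave near zero like a power of $u$ whose exponent varies with $t$ or $y$.

For $\lambda>0$ define
$$L_t(y,\lambda)=\int(1-e^{-u})e^{-\lambda u}\,\Pi_t(y;du),\qquad \psi_t(y,\lambda)=\int(1-e^{-\lambda u})\,\Pi_t(y;du),$$
$$\Lambda=\log L,\qquad \ell=\log(\lambda L),\qquad \eta=-\lambda\,\partial_\lambda\ell .$$
Integration by parts shows that $L$, and $\psi$ for $\lambda\ge1$, are positive mixtures of the functions $M(\cdot,u)$. Hence they also satisfy (R1) and (R2). From $L=\int_0^\infty\lambda e^{-\lambda u}M\,du$ we get
$$|\partial_y^j(\lambda\partial_\lambda)^kL_t(y,\lambda)|\le C_kL_t(y,\lambda/2),\qquad j\le3,\ k\ge0. \tag{1}$$
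Dominated convergence gives $\psi_0(0,\lambda)=o(\lambda)$. For integers $n\ge1$,
$$\psi_t(y,n)=M_t(y,\infty)+\sum_{j=1}^{n-1}L_t(y,j), \tag{2}$$
and this increases to the total intensity as $n\to\infty$.

**Example 1:** Let $\Pi_t(y;du)=k(t,y,u)\nu(du)$, where $\nu$ is the Lévy measure of any subordinator with arbitrarily small jumps. The prior is regular if $\log k$ and its first three derivatives in $y$ are bounded and continuous in $y$, and $\log k$ is continuous in $t$ uniformly in $(y,u)$.

**Example 2:** The intensity $c(t)e^{-\theta(t,y)u}(1-e^{-u})^{-1}du$ gives a version of the beta process of (Hjort, 1990) with state-dependent concentration. Here $L_t(y,\lambda)=c(t)/(\lambda+\theta(t,y))$. The prior is regular if $c$ is positive and continuous and $\log\theta$ is smooth and bounded with bounded derivatives.

## 3 The Posterior Distribution

A *model* consists of an absolutely continuous c.d.f. $F^*$ for the lifetimes, a horizon $\sigma\le\tau$, and a distribution on $[0,\sigma]$ for the independent censoring times. Let $R(t)$ be the probability of being at risk at time $t$. We require $R(\sigma)>0$, and write $\mathcal M(\delta)$ for the set of models with $R(\sigma)\ge\delta$. Put
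$$A=-\log(1-F^*),\qquad dH=R\,dA,\qquad U(t)=\int_0^t\frac{dA}{R}=\int_0^t\frac{dH}{R^2}.$$
On $\mathcal M(\delta)$ we have $A\le U\le A/\delta$. The supremum norm on $[0,\sigma]$ is denoted by $\|\cdot\|$.

A sample of size $n$ consists of death times $t_1<\dots<t_N$ and censoring times $c_j$. Let
$$R_n(t)=\#\{i:t_i>t\}+\#\{j:c_j\ge t\},\qquad \hat A_n(t)=\sum_{t_i\le t}\frac1{R_n(t_i)+1}.$$
Thus $\hat A_n$ is the Nelson-Aalen estimator. We denote the posterior by $\mathcal P_n$.

Let $\mathsf P$ be the finite measure on paths that follow the prior dynamics between deaths and make an extra jump at each $t_i$, with kernel $(1-e^{-u})\Pi_{t_i}(Y_{t_i-};du)$. Since $\Delta F_t=e^{-Y_{t-}}(1-e^{-\Delta Y_t})$, applying the compensation formula and the Markov property at each death gives
$$\mathcal P_n(dY)\ \propto\ \exp\Big(-\int R_n\,dY\Big)\,\mathsf P(dY). \tag{3}$$
This is the censored analogue of the formulas of (Balan, 2004). For independent increments see (Hjort, 1990).

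Given a bounded measurable function $\lambda(t)\ge1$, define a probability measure $\mathsf Q^\lambda$ as follows. Between deaths, reweight the prior by the bounded martingale $\exp(-\int\lambda\,dY+\int\psi_t(Y_t,\lambda(t))dt)$. This changes the intensity to $e^{-\lambda(t)u}\Pi_t(y;du)$. At $t_i$, use the jump distribution proportional to $(1-e^{-u})e^{-\lambda(t_i)u}\Pi_{t_i}(Y_{t_i-};du)$.

For any bounded $\rho(t)>0$, the definitions give
$$e^{-\int\rho\,dY}\,\mathsf P=e^{W}\,\mathsf Q^\lambda,\qquad W=\int(\lambda-\rho)\,dY+\sum_i\Lambda_{t_i}(Y_{t_i-},\lambda(t_i))-\int\psi_t(Y_t,\lambda(t))\,dt. \tag{4}$$

Let $Y^c$ be the sum of the jumps that do not occur at deaths. For $1\le s\le\inf\lambda$ we have $(e^{su}-1)e^{-\lambda u}\le1-e^{-su}$. The exponential Markov inequality therefore gives
$$\mathsf Q^\lambda(Y^c_\sigma>r)\le\exp\{-sr+\tau K\psi_0(0,s)\}. \tag{5}$$

**Lemma 3.1** *Start the paths from the state $y$ at time $s$, and suppose that there are $N'$ deaths in $(s,\sigma]$. Let $Z(\rho)$ be the total mass of the measure in (4), where $1\le\rho_-\le\rho\le\rho_+$. Then*
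$$\log Z(\rho)\ge\sum_{t_i>s}\Lambda_{t_i}(y,\rho_++KN')-\tau K\psi_0(0,\rho_++KN').$$
*If $\rho_--KN'\ge1$, then also $\log Z(\rho)\le\sum_{t_i>s}\Lambda_{t_i}(y,\rho_--KN')$.*

**Proof:** Put $p(t)=K\#\{i:t_i>t\}$, so that $\int p\,dY=K\sum_{t_i>s}(Y_{t_i-}-y)$. Apply (4) with $\lambda=\rho+p$ and with $\lambda=\rho-p$. The bounds follow because $\Lambda$ is $K$-Lipschitz in $y$ and decreasing in $\lambda$. □

We call $\epsilon_n$ a *radius* for a given norm if the posterior probability that the norm of $Y-A$ exceeds $\epsilon_n$ tends to zero in expectation. The prior is *consistent* if, in every model, every positive constant is a radius for $\|\cdot\|$.

**Proposition 3.2** *A regular prior is consistent if and only if the following holds:*

(S) *For every $a>0$, $\Lambda_t(y,a\lambda)-\Lambda_t(0,\lambda)\to-\log a$ as $\lambda\to\infty$, uniformly for $t\le\tau$ and bounded $y$.*

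Necessity is proved in the appendix. Sufficiency follows from Lemma 4.1 and Theorem 4.2.

## 4 Large Sample Size

In this section $F$ is regular and satisfies (S). All estimates are uniform over $\mathcal M(\delta)$.

By (1) and (S), the derivatives of $\Lambda$ in $(y,\log\lambda)$ of orders one to three are bounded for bounded $y$ and $\lambda\ge1$. By interpolation, the convergence in (S) extends to derivatives of order at most two. Hence
$$\mu_n(t,y,a):=-n\,\partial_\lambda\Lambda_t(y,na)\to\frac1a,\qquad g_n(t,y,a):=\partial_y\Lambda_t(y,na)\to0, \tag{6}$$
together with their first derivatives in $(y,a)$. The convergence is uniform in $t$ and locally uniform in $y\ge0$, $a>0$. Also $L_0(0,\lambda)=\lambda^{-1+o(1)}$, so $\psi_0(0,\lambda)=\lambda^{o(1)}$ by (2).

The centre of the posterior is determined by the system
$$y(t)=\int_0^t\mu_n\big(s,y(s),R(s)-q(s)\big)\,dH(s),\qquad q(t)=\int_t^\sigma g_n\big(s,y(s),R(s)-q(s)\big)\,dH(s). \tag{7}$$

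**Lemma 4.1** *For large $n$, the system (7) has a unique continuous solution with $y\ge0$ and $\|y-A\|+10\delta^{-2}\|q\|\le1$. With $b_n=y-A$,*
$$\|b_n\|+\|q\|\le C\sup_{s\le\sigma}\big(|\eta_s|+|\partial_y\Lambda_s|\big)\big(A(s),nR(s)\big)\longrightarrow0. \tag{8}$$

**Proof:** On the indicated ball $|\partial_a\mu_n|\le5\delta^{-2}$, while $\partial_y\mu_n$, $\partial_yg_n$ and $\partial_ag_n$ tend to zero. So the right-hand side of (7) is a contraction in the indicated norm, with factor $1/2+o(1)$. Since $R\mu_n(s,A,R)-1=\eta_s(A,nR)$, it moves the centre $(A,0)$ by at most a constant times the supremum in (8). Banach's fixed point theorem applies. □

**Theorem 4.2** *Let $F$ be regular and satisfy (S), and let $B$ be a Brownian motion. Then the bounded Lipschitz distance between the posterior law of*
$$\sqrt n\,(Y-\hat A_n-b_n)$$
*and the law of $B\circ U$, for the supremum norm on $[0,\sigma]$, tends to zero in probability, uniformly over $\mathcal M(\delta)$.*

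In particular, the Bernstein-von Mises theorem, that is, the same statement without $b_n$, holds in a model if and only if $\sqrt n\|b_n\|\to0$.

**Proof:** The terms $O_P$ and $o_P$ below depend on the data only. We use $\|R_n/n-R\|=O_P(n^{-1/2})$ and $\|\hat A_n-A\|=O_P(n^{-1/2})$. We also use the fact that, uniformly in the deterministic function $f$,
$$\sup_t\Big|\frac1n\sum_{t_i\le t}f(t_i)-\int_0^tf\,dH\Big|=O_P(n^{-1/2}\|f\|). \tag{9}$$
See Theorem 2.14.1 of (van der Vaart, Wellner, 1996). We may assume that $R_n\ge3\delta n/4$.

*Step 1: localization.* The posterior mean of $e^{\delta nY_\sigma/4}$ is $Z(R_n-\delta n/4)/Z(R_n)$. By (4) with $\lambda=\rho$ and by (R2), the numerator is at most $(KL_0(0,\delta n/2))^N$. Bound the denominator by Lemma 3.1. By (R2) and (S), the ratio is at most $C^n$. Hence $\mathcal P_n(Y_\sigma>\bar y)\to0$ for some constant $\bar y\ge\log(1/\delta)+2$.

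*Step 2: choice of the tilt.* Let $(y,q)$ solve (7), and put
$$g(s)=g_n(s,y(s),R(s)-q(s)),\qquad p(t)=\sum_{t_i>t}g(t_i),\qquad\lambda=R_n-p.$$
Since $\|g\|\to0$, (9) gives $\|p/n-q\|=o_P(n^{-1/2})$. With $\rho=R_n$, the exponent in (4) becomes
$$W(Y)=\sum_i\big\{\Lambda_{t_i}(Y_{t_i-},\lambda(t_i))-g(t_i)Y_{t_i-}\big\}-\int\psi_t(Y_t,\lambda(t))\,dt .$$

Write $D=Y-y$. By (6), the derivative of the $i$-th summand at any state between $Y_{t_i-}\le\bar y$ and $y(t_i)$ is $o_P(1)(\|D\|+n^{-1/2})$. The last integral is $n^{o(1)}$-Lipschitz. Thus, on $\{Y_\sigma\le\bar y\}$,
$$|W(Y)-W(y)|\le o_P(1)\,(1+n\|D\|^2). \tag{10}$$

*Step 3: the path under $\mathsf Q^\lambda$.* In this step, all processes are considered up to the first time that $Y$ exceeds $\bar y$. The jump at $t_i$ has conditional mean $n^{-1}\mu_n(t_i,Y_{t_i-},\lambda(t_i)/n)$. Put
$$\beta(s)=\mu_n(s,y(s),R(s)-q(s))-1/R(s).$$
Then $\|\beta\|\to0$ and $b_n=\int\beta\,dH$. The function $\mu_n-1/a$ has derivatives $o(1)$, and $\|q\|\to0$. Therefore
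$$\mu_n(t_i,Y_{t_i-},\lambda(t_i)/n)=\frac n{R_n(t_i)}+\beta(t_i)+o_P(1)(\|D\|+n^{-1/2}).$$
Summing and applying (9) to $\beta$, we obtain
$$Y=\hat A_n+b_n+S+Y^c+o_P(1)(\|D\|+n^{-1/2}), \tag{11}$$
where $S$ is the martingale of centred jumps at the deaths.

The conditional log-moment generating function of such a jump is $\Lambda(\lambda-s)-\Lambda(\lambda)$. After centring it is at most $Cs^2/n^2$ for $|s|\le\delta n/4$. Doob's inequality gives $\mathsf Q^\lambda(\|S\|>r)\le2e^{-cnr^2}$ for $r\le\bar y$.

By (11), $\|D\|\le2\|S\|+2\|Y^c\|+O_P(n^{-1/2})$. Using (5) with $s=\delta n/4$, we find $r_n=O_P(n^{-1/2})$ such that
$$\mathsf Q^\lambda(\|D\|>r)\le3e^{-cnr^2},\qquad r_n\le r\le\bar y. \tag{12}$$
In particular $\mathsf Q^\lambda(Y_\sigma\le\bar y)\to1$. By (5), also $\sqrt n\,Y^c_\sigma\to0$.

The jumps of $\sqrt nS$ have conditional variances $(1+o_P(1))/(nR(t_i)^2)$ and conditional fourth moments $O(n^{-2})$. By Skorokhod's embedding (Theorem A.1 of Hall, Heyde, 1980), $\sqrt nS$ can be represented as a Brownian motion whose clock differs from $U$ by a quantity that tends to zero uniformly. By (11), the assertion of the theorem holds under $\mathsf Q^\lambda$.

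*Step 4: return to the posterior.* By (10) and (12), the variables $e^{W(Y)-W(y)}1\{Y_\sigma\le\bar y\}$ are uniformly integrable under $\mathsf Q^\lambda$ and tend to 1. Together with (3), (4) and Step 1, this shows that the total variation distance between $\mathcal P_n$ and $\mathsf Q^\lambda$ tends to zero in probability. □

We can now measure the influence of the later observations. Ending a study at an earlier time $\sigma$ does not change $R$, $H$ or $U$ on $[0,\sigma]$. Denote the corresponding solution of (7) by $(A+b_n^\sigma,q^\sigma)$.

**Lemma 4.3** *For $\sigma<\sigma'$ we have, uniformly on $[0,\sigma]$ and in the two horizons,*
$$q^{\sigma'}-q^\sigma=(1+o(1))\,q^{\sigma'}(\sigma),\qquad b_n^{\sigma'}-b_n^\sigma=(1+o(1))\,q^{\sigma'}(\sigma)\,U.$$

**Proof:** Call the two differences $\Delta q$ and $\Delta b$. Subtracting the two systems and using (6) and (8), we get
$$\Delta b(t)=\int_0^t\{(1+o(1))\Delta q+o(1)\Delta b\}\,dU,\qquad \Delta q(t)=q^{\sigma'}(\sigma)+o(1)(\|\Delta b\|+\|\Delta q\|).$$
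The first relation gives $\|\Delta b\|\le C\|\Delta q\|$. The second then gives the formula for $\Delta q$, which we substitute in the first. □

**Remark:** Thus, up to $o_P(n^{-1/2})$, further follow-up moves the centre of the posterior on $[0,\sigma]$ only by changing its deterministic bias. It does not reduce the asymptotic variance.

## 5 The Speed Limit

Fix a model in $\mathcal M(\delta)$ with horizon $\tau$ and with $A$ strictly increasing. We consider the studies obtained by ending it at the times $\sigma\in(0,\tau]$. Relative error is measured by the norms
$$\|f\|_x=\sup_{t\le\sigma}\frac{|f(t)|}{\max(A(t),x)},\qquad x>0 .$$

**Theorem 5.1** *Let $F$ be regular and consistent.*

*(i) For every $\gamma>1$ there is $x>0$, depending only on $\gamma$ and the model, with the following property. If $\epsilon_n$ is a radius for $\|\cdot\|_x$, uniformly in $\sigma$, then*
$$\big|\log\big(nL_0(0,n)\big)\big|\le\gamma\sum_{k\le n}\frac{\epsilon_k}k+O(1). \tag{13}$$

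*(ii) If for each fixed $\sigma$ some constant multiple of $\epsilon_n$ is a radius for $\|\cdot\|$, then (13) holds for some finite $\gamma$.*

**Proof:** Let $0<s_0<s_1\le\tau$. Put $x=A(s_0)$, $q=q^{s_1}$ and
$$e_n=\sup_{s_0\le\sigma\le s_1}\|b_n^\sigma\|_x.$$
Below, $n$ is large and $C$ depends only on $\delta$.

Apply Lemma 4.3 at $t=\sigma$ and use $A\le U$. This gives $|q(\sigma)|\le3e_n$ for $\sigma\in[s_0,s_1]$. The same lemma then gives $q^\sigma=q-q(\sigma)+o(e_n)$.

Define
$$I_n(\sigma)=\int_{s_0}^\sigma\eta_s(A(s),nR(s))\,dA(s),\qquad V(\sigma)=\int_{s_0}^\sigma q\,dU.$$
Linearizing the first equation of (7) on $[s_0,\sigma]$ yields
$$b_n^\sigma(\sigma)-b_n^\sigma(s_0)=I_n(\sigma)+V(\sigma)-q(\sigma)\{U(\sigma)-U(s_0)\}+o(e_n).$$
Since $|b_n^\sigma(s_0)|\le e_nx$ and $U(s_0)\le x/\delta$, it follows that
$$|I_n+V-qU|\le e_n(A-x)+Ce_nx\qquad\text{on }[s_0,s_1]. \tag{14}$$

We remove the state dependence by integrating (14) against $dU/U^2$. Indeed,
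$$(qU-V)\,\frac{dU}{U^2}=d\Big(\frac VU\Big),\qquad \Big|\frac VU\Big|\le3e_n,\qquad x\int_{s_0}^{s_1}\frac{dU}{U^2}\le1.$$
With $J=\int_{s_0}^{s_1}(A-x)\,dU/U^2>0$, we obtain
$$\Big|\int_{s_0}^{s_1}I_n\,\frac{dU}{U^2}\Big|\le(J+C)e_n. \tag{15}$$

For real $n$, set
$$\Theta(n)=\int_{s_0}^{s_1}\int_{s_0}^\sigma\ell_s(A(s),nR(s))\,dA(s)\,\frac{dU(\sigma)}{U(\sigma)^2}.$$
The integral in (15) equals $-n\Theta'(n)$, and $\Theta''(n)=O(n^{-2})$. By (R2) and (S), $\Theta(n)=J\ell_0(0,n)+O(1)$. Summation over the sample size therefore gives
$$|\ell_0(0,n)|\le\Big(1+\frac CJ\Big)\sum_{k\le n}\frac{e_k}k+O(1), \tag{16}$$
where the sum starts at a sufficiently large index.

(i) Theorem 4.2 gives $e_n\le\epsilon_n+O(n^{-1/2})$. Take $s_1=\tau$. Since $J\ge\delta\log(U(\tau)/U(s_0))-1$, we can choose $s_0$ so small that $1+C/J\le\gamma$.

(ii) By Theorem 4.2, every $\sigma$ belongs to one of the sets
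$$\{\sigma:\|b_n^\sigma\|\le j(\epsilon_n+n^{-1/2})\text{ for all }n\ge j\},$$
with $j$ a large integer. These sets are closed, because Lemma 4.3 and the bound $|q^{\sigma'}(\sigma)|\le H(\sigma')-H(\sigma)$ show that $\|b_n^\sigma\|$ is continuous in $\sigma$. By Baire's theorem, one of them contains an interval $[s_0,s_1]$. Apply (16) to this interval. □

We arrive at the main result.

**Theorem 5.2** *(i) Let $F$ be a regular, consistent Markov jump random c.d.f. For every $c\in(0,1)$ there is $x>0$, depending only on $c$ and the model, such that $c/\log n$ fails to be a radius for $\|\cdot\|_x$ uniformly in $\sigma$. Moreover, for every sequence $\epsilon_n=o(1/\log n)$ there is a fixed $\sigma$ at which no constant multiple of $\epsilon_n$ is a radius for $\|\cdot\|$.*

*(ii) There is a regular compound Poisson prior for which $c/\log n$ is a radius for $\|\cdot\|_x$, uniformly over $\mathcal M(\delta)$, for all $c>1$, $x>0$ and $\delta>0$.*

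*(iii) Let $F$ be regular and consistent. Suppose that the hypothesis of Theorem 5.1.(ii) holds with $\sum\epsilon_n/n<\infty$, as it does for any polynomial rate. Then for all $t\le\tau$ and $y\ge0$,*
$$\Pi_t(y;[u,\infty])\asymp\log(1/u)\qquad\text{as }u\to0.$$

**Proof:** (i) Otherwise, Theorem 5.1 (with $\gamma=1/c$ for the first assertion) gives $|\log(nL_0(0,n))|\le\log\log n+O(1)$. Then $L_0(0,n)\ge c'/(n\log n)$ for some $c'>0$. By (2), the total intensity is infinite, a contradiction.

(ii) Take the finite Lévy measure
$$\nu(du)=\frac{du}{u\,\log(1/u)\,(\log\log(1/u))^2},\qquad 0<u<e^{-3},$$
and write $(1-e^{-u})\nu(du)=\kappa(u)du$. The function $\kappa$ is slowly varying at zero, and $u\kappa'(u)/\kappa(u)\sim1/\log(1/u)$. Integration by parts gives, up to an exponentially small boundary term,
$$\eta(\lambda)=\frac{\int(\lambda u-1)e^{-\lambda u}\kappa\,du}{\int e^{-\lambda u}\kappa\,du}=\frac{\int u\kappa' e^{-\lambda u}\,du}{\int\kappa e^{-\lambda u}\,du}\sim\frac1{\log\lambda}.$$
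Hence (S) holds, $q=0$ and $b_n=(1+o(1))A/\log n$. Apply Theorem 4.2.

(iii) By (13) and regularity, $nL_t(y,n)\asymp1$. Then (2) gives $\psi_t(y,n)\asymp\log n$. Finally,
$$\big|1\{u\ge1/n\}-(1-e^{-nu})\big|\le Cn(1-e^{-u})e^{-nu},$$
so $\Pi_t(y;[1/n,\infty])=\psi_t(y,n)+O(1)$. □

**Remark:** A consistent posterior has spread $n^{-1/2}$ by Theorem 4.2. For a regular Markov jump prior, at some horizon and along a subsequence of sample sizes, its bias is therefore of much larger order than its spread.

## 6 Polynomial Rates

In this section we assume that (R1) holds for every $j\ge1$, with a constant depending on $j$. Let $\alpha^*$ be the supremum of the numbers $\alpha>0$ for which
$$\lambda L_t(y,\lambda)=c(t)\,\big(1+O(\lambda^{-\alpha})\big) \tag{17}$$
for some positive function $c$, uniformly for $t\le\tau$ and bounded $y$. We put $\sup\emptyset=0$. In Example 2, $\alpha^*=1$.

**Theorem 6.1** *Let $F$ be regular, with (R1) valid for all orders. The supremum of the numbers $\alpha>0$ such that $n^{-\alpha}$ is a radius for $\|\cdot\|$, uniformly over each $\mathcal M(\delta)$, equals $\min(\alpha^*,1/2)$. The Bernstein-von Mises theorem holds uniformly over each $\mathcal M(\delta)$ if $\alpha^*>1/2$. This uniform statement is false if $\alpha^*<1/2$.*

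**Proof:** Under (S), the argument for (1) shows that all derivatives of $\ell$ in $(y,\log\lambda)$ are bounded for bounded $y$. We use the Landau-Kolmogorov inequality in the following form. If a function on an interval is $O(\epsilon)$ and all its derivatives are $O(1)$, then each derivative is $O(\epsilon^{1-\theta})$ for every $\theta>0$.

Suppose that (17) holds. Then (S) holds, and $|\eta|+|\partial_y\Lambda|=O(\lambda^{-\alpha(1-\theta)})$. By (8), $\|b_n\|=O(n^{-\alpha(1-\theta)})$. Theorem 4.2 gives both positive assertions.

Conversely, suppose that $\epsilon=n^{-\alpha}$ is a uniform radius. The prior is then consistent, and Theorem 4.2 gives $\alpha\le1/2$ and $\|b_n\|=O(\epsilon)$ uniformly.

Fix $t$ and $\bar y\ge1$. Take a model in which $A$ rises from 0 to $\bar y$ on a short interval containing $t$, with censoring only at the end of that interval. Here $R=e^{-A}\ge e^{-\bar y}$. By Lemma 4.3, $|q|\le C\epsilon/A$.

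Where $A\ge\epsilon^\theta$, we can therefore replace $(y,R-q)$ by $(A,R)$ in both integrands of (7), with error $O(\epsilon^{1-\theta})$. Now shrink the interval to $t$, keeping $n$ fixed. The integrands are continuous in time, by (R2) and interpolation. We conclude that the functions
$$z\mapsto\eta_t(z,ne^{-z}),\qquad z\mapsto e^{-z}\,\partial_y\Lambda_t(z,ne^{-z})$$
have integral $O(\epsilon^{1-\theta})$ over every subinterval of $[\epsilon^\theta,\bar y]$, uniformly in $t$.

By Landau-Kolmogorov, these functions and each of their derivatives are $O(\epsilon^{1-2\theta})$ on $[\epsilon^\theta,\bar y]$. Taylor's formula extends the bound on the functions to $[0,\bar y]$. As $n$ varies, the points $ne^{-z}$ are at most 1 apart. Hence
$$|\lambda\partial_\lambda\ell|+|\partial_y\ell|=O(\lambda^{-\alpha(1-2\theta)}).$$
Integration gives (17) with exponent $\alpha(1-2\theta)$, so $\alpha\le\alpha^*$.

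Finally, a uniform Bernstein-von Mises theorem would make $n^{-\alpha}$ a uniform radius for every $\alpha<1/2$. This proves the last assertion. □

## 7 Two Efficient Markov Jump Priors

Our first example shows that regularity cannot be dropped from Theorem 5.2. It stores the number of past jumps in the arithmetic of the state.

**Proposition 7.1** *There is a homogeneous Markov jump random c.d.f., with jump rate 1 until it reaches the value 1, for which the Bernstein-von Mises theorem holds in every model with $A(\sigma)>0$.*

**Proof:** Choose $\xi_k\in(0,k^{-2})$ such that $1,\xi_1,\xi_2,\ldots$ are linearly independent over $\mathbb Q$. Let $\nu_k$ be the probability measure on $\{\xi_k+jk^{-2}:0\le j<k^2\}$ with weights proportional to $(1-e^{-u})^{-1}$. Note that $\nu_k\{u\}\le k^{-2}(1-e^{-u})^{-1}$.

Draw $k\ge1$ with probability $2^{-k}$, and let $Y$ jump at the times of a unit Poisson process. The first $k$ jumps are independent with law $\nu_k$, and the next one is infinite. After $i$ jumps, $1\le i\le k$, the state lies in $i\xi_k+\mathbb Q$ and so determines $(i,k)$. Thus $Y$ is a homogeneous Markov process.

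With probability tending to 1, both $N$ and $R_n(\sigma)$ are of order $n$. The posterior then charges only $k\ge N$. Given $k$, formula (3) shows that the jumps at the deaths are independent, with weights proportional to $e^{-R_n(t_i)u}$ on the support of $\nu_k$. Outside an event of exponentially small probability, they can be coupled within $N^{-2}$ to $E_i/R_n(t_i)$, where the $E_i$ are independent standard exponential variables.

The other jumps form a Poisson process with intensity $e^{-R_n(t)u}\nu_k(du)dt$, conditioned to have at most $k-N$ points. The conditioning can only lower their expected sum, which is $O(1/n)$. Hence, uniformly in $k\ge N$ and $t$, the process $Y_t$ differs from $\sum_{t_i\le t}E_i/R_n(t_i)$ by a term of order $1/n$. The functional central limit theorem completes the proof. □

The second example shows that censoring is also essential. Let $Z$ be a compound Poisson process with rate 1 and jump density $\kappa(w)/w$ on $(0,1]$, where $\kappa(w)=\log^{-2}(e/w)$. Put $F=\min(Z,1)$. For finite $u$,
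$$M(y,u)=\int_0^{1-e^{-u}}\frac{dv}{(1+y+\log(1/v))^2},$$
and the jump to $F=1$ adds $y/(1+y)$ at $u=\infty$. This Markov jump prior is regular and satisfies (S). It is therefore subject to the speed limit under censoring.

**Proposition 7.2** *For this prior, consider uncensored samples from an absolutely continuous $F^*$ with finite second moment, and let $F_n$ be the empirical c.d.f. Almost surely, the posterior law of $\sqrt n(F-F_n)$ converges to that of $B^0\circ F^*$ in the supremum norm on $[0,\infty)$, where $B^0$ is a Brownian bridge.*

**Proof:** Almost surely, the largest observation satisfies $t_n=o(\sqrt n)$. Let $w_1,\dots,w_{n-1}$ be the jumps of $F$ at the other observations, and let $s=1-\sum w_i$ be the remaining mass.

By the compensation formula, the posterior density of $(w_i)$ is proportional to $h(s)\prod\kappa(w_i)$, where
$$h(s)=E\int_0^1\min\{w,(s-Z_{t_n})^+\}\,\frac{\kappa(w)}w\,dw .$$
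Here $h(s)=0$ for $s\le0$, and $ce^{-t_n}s\le h(s)\le1$ for $0<s\le1$.

Let $\mathsf Q$ make the $w_i$ independent with density proportional to $\kappa(w)e^{-\lambda w}$, where $\lambda$ is chosen so that their mean is $1/(n-1)$. By slow variation, $\lambda\sim n$, and $nw_i$ converges to a standard exponential variable with a uniformly bounded exponential moment.

The posterior density relative to $\mathsf Q$ is proportional to $e^{-\lambda s}h(s)\le1$. Under $\mathsf Q$, $\sqrt n\,s$ is asymptotically standard normal. Restricting to $\sqrt n\,s\in[\theta,2\theta]$, with $\theta$ arbitrarily small, shows that the normalizing constant is $e^{-o(\sqrt n)}$. Consequently $\sqrt n\,s\to0$ under the posterior, and events of $\mathsf Q$-probability $O(e^{-c\sqrt n})$ are negligible under the posterior.

Put $\zeta_i=nw_i-1$. For each $\theta>0$, the events
$$\{\max|\zeta_i|>\theta\sqrt n\}\qquad\text{and}\qquad\Big\{\Big|n^{-1}\sum\zeta_i^2-1\Big|>\theta\Big\}$$
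have such small probability. For the first, use a union bound. For the second, truncate at $|\zeta_i|\le\sqrt n$ and use Chernoff's bound with parameter $c/\sqrt n$, for small $c$.

The exchangeable variables $\zeta_i/\sqrt n$ thus have sum tending to 0, sum of squares tending to 1, and largest absolute value tending to 0. By Theorem 24.2 of (Billingsley, 1968), their partial sum process converges to $B^0$. Composing it with $F_n$ gives the result. □

## A Appendix

**Proof of necessity in Proposition 3.2:** Assume that $F$ is regular and consistent.

*Step 1: dependence on $\lambda$.* Fix $t\in(0,\tau)$, $y>0$, $a>0$ and a small $\theta>0$. Take $A(s)=ys/t$, with censoring only at $\sigma=t+\theta$. Put $r=ne^{-y}$, and let $N'$ be the number of deaths in $(t,\sigma]$. With probability tending to 1,
$$N'\asymp\theta n,\qquad R_n=r(1+O(\theta))\text{ on }(t,\sigma],\qquad A(\sigma)-A(t)=(1+O(\theta))N'/r.$$

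By consistency, for every large $n$ there are such a data set and a state $y'$, with $|y'-y|\le\theta$, having the following property. Given $Y_t=y'$, the event $Y_\sigma-Y_t=(1+O(\theta))N'/r$ has posterior probability at least $1/2$. For paths started from $(t,y')$, this gives
$$\frac{Z(R_n+(a-1)r)}{Z(R_n)}\ge\frac12\exp\{(1-a-C\theta)N'\}.$$
Apply Lemma 3.1 to the numerator and to the denominator, take logarithms and divide by $N'$. Since $\psi_0(0,\lambda)=o(\lambda)$,
$$\liminf_n\big\{\Lambda_t(y,(a-C\theta)r)-\Lambda_t(y,(1+C\theta)r)\big\}\ge1-a-C\theta-2\omega(\theta),$$
with $C$ locally bounded in $a$. Letting $\theta\to0$ and using monotonicity in $\lambda$, we get
$$\liminf_{\lambda\to\infty}\{\Lambda_t(y,a\lambda)-\Lambda_t(y,\lambda)\}\ge1-a\qquad\text{for all }a>0.$$

Using this $k$ times with $a^{1/k}$ improves the lower bound to $k(1-a^{1/k})$, which tends to $-\log a$. Replacing $a$ by $1/a$ gives the matching upper bound. Thus
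$$\Lambda_t(y,a\lambda)-\Lambda_t(y,\lambda)\to-\log a. \tag{18}$$
By equicontinuity and monotonicity, this holds uniformly in $t\in[0,\tau]$ and locally uniformly in $y\ge0$ and $a>0$. Convergence of moment generating functions now shows that, under $\mathsf Q^\lambda$, a jump at a death from a bounded state has mean $(1+o(1))/\lambda$ and variance $O(\lambda^{-2})$.

*Step 2: dependence on the state.* By Arzelà-Ascoli, every subsequence has a further subsequence along which
$$\Lambda_t(y,n)-\Lambda_0(0,n)\to\phi(t,y)$$
locally uniformly. By (R1), $\partial_y\phi$ exists and is continuous. In view of (18), it suffices to show that $\partial_y\phi=0$.

Take exponential lifetimes, censored only at $\tau$. For a positive $C^1$ function $a$ on $[0,\tau]$, put $y^a=\int dH/a$. By Step 1, Doob's inequality and (5), $\|Y-y^a\|\to0$ under $\mathsf Q^{na}$.

On the ball $\|Y-y^a\|\le\theta$, the exponent in (4), with $\rho=R_n$ and $\lambda=na$, satisfies
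$$\frac{W-N\Lambda_0(0,n)}n=\mathcal V(a)+O(\theta)+o_P(1),\qquad \mathcal V(a)=\int\Big\{1-\frac Ra-\log a+\phi(s,y^a(s))\Big\}\,dH(s).$$
Hence the posterior masses of the balls around $y^a$ and $y^R=A$ have ratio $\exp\{n(\mathcal V(a)-\mathcal V(R)+O(\theta)+o_P(1))\}$. Consistency forces $\mathcal V(a)\le\mathcal V(R)$.

Put $1/a=1/R+\epsilon f$, with $f\in C^1$, and differentiate at $\epsilon=0$. This gives
$$\int_0^\tau f(t)\int_t^\tau\partial_y\phi(s,A(s))\,dH(s)\,dH(t)=0.$$
Since $f$ is arbitrary, $\partial_y\phi(s,A(s))=0$ for all $s$. As the exponential rate varies, the points $(s,A(s))$ cover $(0,\tau]\times(0,\infty)$. □

## References

[1] Balan, R.M., 2004. Markov jump random c.d.f.'s and their posterior distributions, Preprint, University of Ottawa.

[2] Billingsley, P., 1968. Convergence of Probability Measures, John Wiley, New York.

[3] Castillo, I., van der Pas, S., 2021. Multiscale Bayesian survival analysis, Ann. Statist. 49 3559–3582.

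[4] Doksum, K., 1974. Tailfree and neutral random probabilities and their posterior distributions, Ann. Probab. 2 183–201.

[5] Freidlin, M.I., Wentzell, A.D., 1998. Random Perturbations of Dynamical Systems, Second Edition, Springer, New York.

[6] Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application, Academic Press, New York.

[7] Hjort, N.L., 1990. Nonparametric Bayes estimators based on beta processes in models for life history data, Ann. Statist. 18 1259–1294.

[8] Kim, Y., Lee, J., 2001. On posterior consistency of survival models, Ann. Statist. 29 666–686.

[9] Kim, Y., Lee, J., 2004. A Bernstein-von Mises theorem in the nonparametric right-censoring model, Ann. Statist. 32 1492–1512.

[10] van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes, Springer, New York.
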